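# A locally stable Hebbian network for linear discriminant analysis can oscillate forever

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the laterally connected Hebbian network of Demir and Ozmehmet finds the generalized eigenvectors when the two scatter matrices do not commute. As in their analysis, the earlier neurons are exact, the eigenvalues are positive and distinct, and the total scatter matrix has norm at most one. The desired state of the averaged rule is then always locally stable, and almost every solution converges to it, up to sign, if the matrices commute. For every neuron index $j\ge5$ and input dimension $n>j$, however, we construct very ill-conditioned scatter matrices for which an open set of initial weights oscillates forever, however fast the lateral weights are made to learn. The oscillation survives small perturbations and discretization with small steps. The published convergence theorem is therefore false as stated.

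*Keywords:* Linear discriminant analysis; Generalized eigenvalue problem; Lateral connections; Relaxation oscillation

## 1. Introduction

Linear discriminant analysis (LDA) takes as features the leading solutions of $S_be=\lambda S_me$, where $S_b$ is the between-class and $S_m$ the total scatter matrix. Several neural networks compute them online. Chatterjee and Roychowdhury (1997) gave a non-local rule. Demir and Ozmehmet (2005) obtained a local Hebbian rule by using lateral connections, as in the APEX network for principal components (Kung et al., 1994). Their Theorem 1 asserts that neuron $j$ converges to the $j$th generalized eigenvector once its predecessors have converged.

Related results point in the same direction. Hornik and Kuan (1992) analyzed the stability of lateral networks for principal components. Leen (1991) found limit cycles in such networks by studying parameters near a loss of stability. For non-local generalized eigenvector rules, Chen et al. (2018) proved convergence to the first eigenvector when the matrices commute, and Chapman et al. (2022) identified the stable equilibria. For the similarity matching network, Centorrino et al. (2025) obtained convergence in the limit of fast lateral learning, subject to two conjectures, and Lipshutz and Lipshutz (2026) proved global convergence at equal learning rates. None of these results decides whether the lateral LDA network converges for non-commuting matrices, or whether faster lateral learning would make it do so.

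In this work we answer both questions negatively. The cause is not a loss of stability. The output power grows slowly to a threshold and then jumps by many orders of magnitude. As it falls back, the lateral connections act one after another, and each projects the feedforward weights onto a hyperplane. These projections can carry the weights to the negative of their starting point, after which everything repeats.

Section 2 describes the algorithm. Section 3 gives the convergence results and states the main theorem, which is proved in Section 4. Section 5 treats online learning, and Section 6 concludes.

## 2. The learning algorithm

### 2.1. The Hebbian rule

Let $S_b,S_m$ be positive definite $n\times n$ matrices with generalized eigenvalues $\lambda_1>\dots>\lambda_n>0$ and eigenvectors $e_k$, normalized by $e_k^TS_me_k=1$. Let $G$ have rows $e_1^T,\dots,e_{j-1}^T$. Neuron $j$ has feedforward weights $w\in\mathbb R^n$ and lateral weights $a\in\mathbb R^{j-1}$. Equations (21)–(23) of Demir and Ozmehmet (2005) are the Euler scheme for

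$$\dot w=S_bq-sS_mw,\qquad \dot a=GS_bq-sa,\qquad q=w-G^Ta,\qquad s=q^TS_bq. \tag{1}$$

Here $s$ is the output power. The system is invariant under $(w,a)\mapsto(-w,-a)$.

### 2.2. Modal form and normalization

With $b_k=S_me_k$ we have

$$S_m=\sum_k b_kb_k^T,\qquad S_b=\sum_k\lambda_kb_kb_k^T. \tag{2}$$

Conversely, any basis $(b_k)$ and any decreasing positive $\lambda_k$ define such a pair. Put $\theta_k=b_k^Tw$, and let $q_k=\theta_k-a_k$ for $k<j$ and $q_k=\theta_k$ for $k\ge j$. Then $w=\sum\theta_ke_k$, and (1) reads

$$\dot w=\sum_k(\lambda_kq_k-s\theta_k)b_k,\qquad \dot a_k=\lambda_kq_k-sa_k,\qquad s=\sum_k\lambda_kq_k^2. \tag{3}$$

Replacing $(S_b,S_m)$ by $(\alpha S_b,\alpha S_m)$ multiplies $\dot\theta$ by $\alpha$ and leaves $\dot a$ unchanged. It therefore amounts to making the lateral weights learn $1/\alpha$ times faster.

## 3. The convergence analysis

We adopt the normalization $\|S_m\|\le1$ of Demir and Ozmehmet. In passing from their Eq. (24) to Eq. (25), they replace the diagonalized matrix $S_m$ by a scalar on each mode. This is legitimate when $S_b$ and $S_m$ commute. We first record what remains true; part (ii) is their conclusion under this extra hypothesis.

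**Theorem 1.** *Let $\|S_m\|\le1$.*

*(i) The equilibria $(\pm e_j,0)$ of (1) are exponentially stable.*

*(ii) If $S_bS_m=S_mS_b$, every solution with $\theta_j(0)\ne0$ converges to one of them.*

**Proof.** (i) Let $E=[e_1,\dots,e_n]$ and $N=E^TE$. Then $N\ge E^TS_mE=I$ and $(N\dot\theta)_k=\lambda_kq_k-s\theta_k$. Suppose the linearization has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$ and eigenvector $(\theta,a)$. Eliminating $a_k=\lambda_k\theta_k/(\zeta+\lambda_j+\lambda_k)$ gives

$$\frac{\zeta}{\zeta+\lambda_j}(N-I)\theta+\operatorname{diag}(\chi_k)\,\theta=0, \tag{4}$$

where

$$\chi_k=\frac{\zeta+\lambda_j}{\zeta+\lambda_j+\lambda_k}\ \ (k<j),\qquad \chi_j=\frac{\zeta+2\lambda_j}{\zeta+\lambda_j},\qquad \chi_k=\frac{\zeta+\lambda_j-\lambda_k}{\zeta+\lambda_j}\ \ (k>j).$$

Each $\chi_k$ has positive real part, and $\zeta/(\zeta+\lambda_j)$ has nonnegative real part. Multiplying (4) by $\theta^*$ gives $\theta=0$ and hence $a=0$, a contradiction.

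(ii) Now $S_me_k=\beta_ke_k$ with $0<\beta_k\le1$, so $\dot\theta_k=\beta_k(\lambda_kq_k-s\theta_k)$. For $k\ge j$, $\theta_k$ is bounded because $s\ge\lambda_k\theta_k^2$.

*Case I ($k<j$).* Direct differentiation gives

$$\frac d{dt}\left[q_k^2+\beta_k(\theta_k/\beta_k-a_k)^2\right]=-2\left[(1-\beta_k)\lambda_k+(1+\beta_k)s\right]q_k^2 .$$

Thus $q_k$ and $\theta_k/\beta_k-a_k$ are bounded, and hence so are $s$ and $\dot q_k$. Since $s\ge\lambda_kq_k^2$, also $\int q_k^4\,dt<\infty$. Therefore $q_k\to0$.

*Case II ($k>j$).* Unless $\theta_k\equiv0$, the function $\beta_k^{-1}\ln|\theta_k|-\beta_j^{-1}\ln|\theta_j|$ has derivative $\lambda_k-\lambda_j<0$. Therefore $\theta_k\to0$.

It follows that $\dot\theta_j=\beta_j[\lambda_j(1-\theta_j^2)+o(1)]\theta_j$, so $\theta_j\to\pm1$ and $s\to\lambda_j$. Finally (3) gives $a_k\to0$, and $\theta_k=q_k+a_k\to0$ for $k<j$. □

Our main result shows that commutativity cannot be dropped from (ii).

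**Theorem 2.** *Let $j\ge5$, $n>j$ and $\delta>0$. There are matrices $0<S_b<S_m\le I$ with distinct generalized eigenvalues, and with $\|S_m\|=1$ if $n\ge j+2$, that have the following property. For every $\alpha\in(0,1]$, system (1) for the pair $(\alpha S_b,\alpha S_m)$ has a nonempty open set of initial states whose solutions are bounded and satisfy*

*(i) $|\theta_j(t)|<\delta$ for all $t\ge0$, and $\theta_j$ changes sign infinitely often;*

*(ii) $\liminf_{t\to\infty}s<\delta\lambda_j$ and $\limsup_{t\to\infty}s>\lambda_1/\delta$.*

*For each $\alpha$, the same holds for all symmetric pairs sufficiently close to $(\alpha S_b,\alpha S_m)$.*

## 4. Construction of the oscillation

We first construct an idealized return map (Sections 4.1 and 4.2), and then matrices for which (1) follows it (Sections 4.3 and 4.4).

Until Section 4.5, let $n=j+1$, $J=j-1$ and $K=j-2\ge3$. Write $\mathbb R^n=\mathbb R^3\oplus\mathbb R^K$ and call the first three coordinates $u,y,z$. We shall choose a basis $\nu_1,\dots,\nu_n$ whose last three vectors lie in $\mathbb R^3$:

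$$\nu_J=(1,\tfrac14,\beta),\qquad \nu_j=(1,0,0),\qquad \nu_{j+1}=(0,0,1),\qquad 0<\beta\le\tfrac13. \tag{5}$$

For $x\in\mathbb R^n$ put $\xi_k=\nu_k^Tx$ and $X=\xi_J$. Note that $\xi_j=u$. Let $P_k$ be the orthogonal projection onto $\nu_k^\perp$.

### 4.1. The growth phase

On the set $z=0$, $u>0$, $2|uX|\le1$ consider the flow

$$u'=u/s-sX,\qquad y'=-sX/4, \tag{6}$$

where $s$ is the smallest root of $s=u^2+X^2s^2$. The other coordinates stay fixed. Let $\Psi(x)$ be the first point at which the orbit of $x$ meets the threshold $2uX=1$.

The point $p_*\in\mathbb R^3$ with $u_*=\sqrt{9/20}$, $y_*=\sqrt{4/45}$, $z=0$ lies on the threshold. There $X=\sqrt5/3$, $u/X=9/10$ and $|p_*|^2=97/180$.

**Lemma 1.** *There are points $x_0=(u_0,y_0,0)\in\mathbb R^3$, with $u_0>0$ arbitrarily small and $y_*\le y_0\le0.343$, such that $\Psi$ is smooth near $x_0$ and $\Psi(x_0)=p_*$. Along orbits starting near $x_0$, both $u$ and $s$ increase. For all $0<\beta\le1/3$, the linear map $D\Psi(x_0)P_{j+1}P_J$ has norm less than one on $\mathbb R^3$.*

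**Proof.** Put $c=y/4=X-u$, $\kappa=u/X$ and $\omega=sX/u$. For $c>0$ we have $0<\omega\le1$ and

$$uX=g:=\frac{\omega}{1+\omega^2},\qquad s=\kappa\omega,\qquad c=\sqrt g\,(\kappa^{-1/2}-\kappa^{1/2}).$$

Equation (6) gives $(uX)'=uXQ/s$, where

$$Q=1+\kappa-\kappa\omega^2-\tfrac{17}{16}\kappa^2\omega^2=(1+\kappa)(1-\mu\omega^2),\qquad \mu=\kappa+\frac{\kappa^2}{16(1+\kappa)}.$$

Where $Q>0$ we can use $\omega$ as the independent variable:

$$\frac{dc}{d\omega}=-\frac h{16},\qquad h=\frac{u^3(1-\omega^2)}{Q},\qquad u=\frac{\sqrt{c^2+4g}-c}{2}. \tag{7}$$

This equation is smooth up to and including $\omega=0$ and $\omega=1$.

Solve it backward from $p_*$, where $\omega=1$. As $\omega$ decreases, $c$ increases and $g$ decreases, so $\kappa$ decreases. Hence $\kappa\le0.9$, $\mu<0.927$ and $Q>0$ throughout. In forward time the threshold is reached in finite time, and $s=\kappa\omega$ and $u^2=\kappa g$ increase. Moreover

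$$h\le g^{3/2}\,\frac{\kappa^{3/2}}{1+\kappa}\le2^{-5/2},$$

so $y\le y_*+2^{-9/2}<0.343$ on the whole orbit.

At fixed $\omega$ we have $\partial_c\ln\kappa=-2/(u+X)$. Using also $\frac{17}{16}\kappa^2\le1$, we obtain

$$\begin{aligned}-\partial_ch&=\frac{g(1-\omega^2)\kappa^2}{1+\kappa}\left[\frac1Q+\frac{2(1+\frac{17}{16}\kappa^2\omega^2)}{Q^2}\right]\\ &\le\frac{\kappa^2}{(1+\kappa)^2}\,\frac{\omega}{1+\omega^2}+\frac{\kappa^2}{(1+\kappa)^3}\,\frac{2\omega(1-\omega^2)}{(1-\mu\omega^2)^2}.\end{aligned}$$

The last expression increases with $\kappa\le1$ and with $\mu$. Therefore

$$\int_0^1-\partial_ch\,d\omega\le\frac{81}{361}\left[\frac{\ln2}2+\frac{-\ln0.073-0.927}{1.9\cdot0.927^2}\right]<0.311 .$$

Through (7), $\Psi$ extends smoothly to the end point $\omega=0$, $u=0$ of the orbit. There $\partial_u\Psi=0$, because $h=0$. The threshold curve has slope $du/dy=-\frac14\cdot\frac9{19}$ at $p_*$, so the variational equation of (7) gives

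$$|\partial_y\Psi|^2\le e^{0.622/16}\left(1+\tfrac1{16}\cdot\tfrac{81}{361}\right).$$

Since $|\nu_J|\le13/12$, we also have $|P_J(0,1,0)^T|^2\le1-\frac1{16}\cdot\frac{144}{169}$. At this end point, then,

$$\|D\Psi\,P_{j+1}P_J\|^2\le\exp\frac{0.622+0.225-0.852}{16}<1 .$$

Any point $x_0$ of the orbit with sufficiently small $\omega>0$ has the required properties. □

### 4.2. Closing the cycle by projections

For a starting point $x$ define

$$p_0=\Psi(P_{j+1}x),\qquad p_k=P_kp_{k-1}\quad(1\le k\le J),\qquad F(x)=-p_J .$$

We use the classical fact that projections onto a fan of lines turn a vector with little loss of length. See Kopecká and Paszkiewicz (2015, Section 2), where the fan is also tilted slightly out of its plane.

**Lemma 2.** *One can choose $\beta$, complete (5) to a basis, and find a compact solid ellipsoid $\mathcal B$ on which $F$ is smooth, such that $F(\mathcal B)\subset\operatorname{int}\mathcal B$ and, for every $x\in\mathcal B$:*

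*(a) $u>0$ and $u^2+X^2<1/2$ on the segment $[x,P_{j+1}x]$, and $u,s$ increase along the growth orbit from $P_{j+1}x$ to $p_0$;*

*(b) at $p_0$, $0.8<u/X<0.95$ and $\xi_k^2>1/2$ for $1\le k\le J$;*

*(c) $\xi_k(p_{k-1})\ne0$ for $1\le k\le J$;*

*(d) $\xi_{k-1}^2<1/2$ and $\xi_k^2<1/2$ on $[p_{k-1},p_k]$ for $2\le k\le J$.*

**Proof.** We first work in $\mathbb R^3$. Take $x_0$ from Lemma 1 with $u_0$ small, and put

$$p=\big(u_0,\ y_0,\ -(u_0+y_0/4)/\beta\big),\qquad T=-p+\nu_J/6 .$$

Then $\nu_J^Tp=0$ and $P_JT=-p$. For $x=p$ we have $p_0=p_*$, and (a) holds. Also

$$T^Tp_*=\sqrt5/18-u_0u_*-y_0y_*\in(0,\,0.036),\qquad |T|^2=|p|^2+|\nu_J|^2/36\ge y_*^2 .$$

So the angle $\phi$ between $p_*$ and $T$ is acute, and $|p_*|\sin\phi>0.7$.

For $\beta=1/3$, the inequality $(1.25\cdot0.343)^2+(13/72)^2<0.47^2$ gives, when $u_0$ is small,

$$|T|<0.47<|p_*|\cos^3(\pi/6)\le|p_*|\cos^K(\phi/K).$$

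As $\beta\to0$, $|T|\to\infty$. We can therefore fix $\beta$ so that $|T|=|p_*|\cos^K\psi$, where $\psi=\phi/K$.

In the plane of $p_*$ and $T$, let $\ell_k$ be the line at angle $k\psi$ from $p_*$ toward $T$. For $1\le k\le K$, let $\nu_k$ lie in this plane and be perpendicular to $\ell_k$. Then $p_k\in\ell_k$ and $|p_k|=|p_*|\cos^k\psi$. Hence $p_K=T$ and $F(p)=p$, and (c) holds.

It remains to choose the lengths of $\nu_1,\dots,\nu_K$. If they are unit vectors, then:

- At $p_*$, $|\xi_k|=|p_*|\sin k\psi\ge|p_*|\sin\psi$.
- On $[p_{k-1},p_k]$ with $2\le k\le K$, both $|\xi_{k-1}|$ and $|\xi_k|$ are at most $|p_1|\sin\psi<|p_*|\sin\psi$.
- On $[p_K,p_J]$, both $|\xi_K|$ and $|\xi_J|$ are below $0.2$, whereas $|\xi_K(p_*)|>0.7$.

Rescale each of these vectors so that $\xi_k(p_*)^2$ is slightly above $1/2$. Since $\xi_J(p_*)^2=5/9$, conditions (b) and (d) hold for $x=p$.

To obtain a basis, add to $\nu_k$ ($k\le K$) the $k$th unit vector of $\mathbb R^K$ multiplied by a small $\gamma$. Consider

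$$H=-P_K\cdots P_1\Psi P_{j+1}P_J .$$

For $\gamma=0$ it fixes $-T$. Its derivative there has norm less than one on $\mathbb R^3$ and equals $-I$ on $\mathbb R^K$. By the implicit function theorem, the fixed point persists for small $\gamma\ne0$.

At this fixed point $\|DH\|<1$. Indeed, $D(\Psi P_{j+1}P_J)$ strictly contracts $\mathbb R^3$ and is the identity on $\mathbb R^K$. A vector whose length is preserved by $DH$ must therefore lie in $\mathbb R^K$ and be fixed by $P_1,\dots,P_K$. For $\gamma\ne0$ it is zero.

The image of this fixed point under $P_J$ is a fixed point of $F$ near $p$. There $DF$ has the same spectrum as $DH$, so $F$ is a local contraction in a suitable Euclidean norm. Conditions (a)–(d) persist under small changes, so a small ball in that norm serves as $\mathcal B$. □

### 4.3. The scatter matrices

Let $R$ be large and $0<\varepsilon\le\varepsilon_0(R)$. Put $L_j=1$ and

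$$\begin{gathered}m_k=R^{3^{j-k}},\qquad L_k=m_k^2L_{k+1},\qquad \lambda_k=m_kL_{k+1}\qquad(k<j),\\ m_j=R^{-1},\quad\lambda_j=R,\qquad m_{j+1}=R,\quad\lambda_{j+1}=R^{-2}.\end{gathered} \tag{8}$$

The $\lambda_k$ decrease strictly. Define $S_b,S_m$ by (2) with $b_k=\sqrt{\varepsilon m_k}\,\nu_k$.

Constants in $O(\cdot)$ depend only on the data of Lemma 2, and those in $O_R(\cdot)$ may also depend on $R$. A term $o(1)$ tends to zero as $R\to\infty$, uniformly in $\varepsilon\le\varepsilon_0(R)$ and in the initial state. We work as long as $|x|\le C_0$ and $s\ge s_0$, for a fixed large $C_0$ and small $s_0>0$. The proof of Lemma 3 shows that these limits are never reached.

Introduce

$$x=\sqrt\varepsilon\Big(w-\sum_{k<j}a_kb_k\Big),\qquad r_k=q_k/\sqrt{m_k}\quad(k<j),\qquad d\tau=\varepsilon s\,dt .$$

Then $\theta_k=\sqrt{m_k}\,\xi_k+O_R(\varepsilon|a|)$. For small $\varepsilon$, $(x,r)$ are linear coordinates on the state space, and $a=O_R(1)$ when they are bounded. With primes for $d/d\tau$, Eq. (3) gives $\theta'=O_R(1)$ and

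$$x'=-\sum_{k<j}m_kr_k\nu_k+\sum_{k\ge j}\Big(\frac{\lambda_k}s-1\Big)\sqrt{m_k}\,\theta_k\nu_k,\qquad \varepsilon r_k'=\xi_k-\Big(1+\frac{\lambda_k}s\Big)r_k+O_R(\varepsilon).$$

Along a solution, define auxiliary gains $v_k\in[0,m_k]$, $k<j$, by initial values and the equations

$$\frac{\varepsilon}{m_k}v_k'=f_k:=1-\frac{v_k}{m_k}-\frac{L_{k+1}v_k}s. \tag{9}$$

The differences $d_k=r_k-v_k\xi_k/m_k$ satisfy $\varepsilon d_k'=-(1+\lambda_k/s)d_k+O_R(\varepsilon)$. If $|d_k|\le\sqrt\varepsilon$ initially, then $|d_k|<\sqrt\varepsilon$ afterwards, and in particular $r$ stays bounded. For small $\varepsilon_0(R)$ we obtain

$$x'=-\sum_{k<j}v_k\xi_k\nu_k+\frac us\,\nu_j-Rz\,\nu_{j+1}+O(1/R), \tag{10}$$

$$s=u^2+\sum_{k<j}L_{k+1}v_k^2\xi_k^2+O(1/R). \tag{11}$$

We say that something happens *instantly* if it takes time $O_R(\varepsilon)$. Meanwhile $x$ moves by $O_R(\varepsilon)$, which is negligible on every scale in (8). The gain $v_k$ instantly crosses any interval on which $f_k$ is bounded away from zero.

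Put $U_k=\max_{i<k}L_{i+1}v_i$, with $U_1=0$. Three consequences of (9) and (11) will be used repeatedly.

**(A)** $U_k$ decreases whenever $s<U_k$. It falls instantly as long as $s/U_k$ is below a constant less than one.

**(B)** The terms with $i<k$ in (11) total at most $(\xi_{k-1}^2+o(1))U_k^2/L_k$.

**(C)** The inequality $v_k\ge m_k/2$ persists as long as $s>\lambda_k$.

### 4.4. One half-cycle

Let $\Omega$ be the set of states with $x\in\mathcal B$ for which there are $v_k\ge0$ with $U_j\le3/4$ and all $|d_k|\le\sqrt\varepsilon$. It is compact and has nonempty interior. On $\Omega$ we have $s\le1$, by (a) and (11).

**Lemma 3.** *For large $R$ and $\varepsilon\le\varepsilon_0(R)$, every solution starting in $\Omega$ reaches the interior of $-\Omega$ in $\tau$-time $O(1)$. On the way $x=O(1)$ and $s\ge s_0$, and at some moment $s\ge L_1/10$.*

**Proof.** Let $p_0,\dots,p_J$ be the points associated with $x(0)$. By compactness, the inequalities of Lemma 2 hold with uniform margins.

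*Step 1 (growth).* For $u,X>0$, the function

$$\Theta(x,v)=\frac{u(u+X)}{u^2+X^2v^2}-vX\Big(X+\frac{17}{16}u\Big)$$

decreases in $v\ge0$. At $x=p_0$, $v=u/X$ it equals $X^2-\frac{17}{16}u^2$, which is positive by (b). Let $\bar v\in(3/4,1)$ exceed $(u/X)(p_0)$ by a small fixed amount. Then $\Theta$ has a positive lower bound for $x$ near $p_0$ and $0\le v\le\bar v$. Let $\tau_1$ be the first time at which $v_J=\bar v$.

Before $\tau_1$, (A) and (B) keep $U_J=O(1)$. Hence $v_i=o(1)$ for $i<J$, and

$$s=u^2+X^2v_J^2+o(1),\qquad f_J=1-\frac{v_J}{u^2+X^2v_J^2}+o(1).$$

By (10), $z'=-Rz+O(1)$, while the other coordinates have bounded speed. So in time $O(R^{-1}\ln R)$ the point $x$ moves along the segment in (a), up to $o(1)$, to $P_{j+1}x(0)$. Afterwards $z=o(1)$.

For $2|uX|<1$, let $v_-<v_+\le\infty$ be the roots of $v=u^2+X^2v^2$. The leading part of $f_J$ is positive below $v_-$ and negative between the roots. Initially $v_J\le3/4$, and $v_+>1$ by (a). So $v_J$ instantly reaches $v_-+o(1)$, and stays there while $2|uX|$ is bounded away from one. Then $s=v_-+o(1)$ as well. By Gronwall's inequality, $x$ follows (6), with error $o(1)$, up to any fixed point of the orbit short of $p_0$. By (a), $v_-<\bar v$ on this stretch.

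Near $p_0$ and before $\tau_1$, the product $u(u+y/4)=uX+o(1)$ grows at the rate $\Theta(x,v_J)+o(1)$, which is bounded below. If $2uX$ exceeds one by a fixed amount, then $f_J\ge1-1/(2uX)+o(1)>0$, and $v_J$ reaches $\bar v$ instantly. Hence $\tau_1=O(1)$ and $x(\tau_1)=p_0+o(1)$. Throughout this step $s\ge u^2-o(1)$ is bounded below.

*Step 2 (the jump).* By (b), fix $\rho\in(1/2,1)$ with $2\rho|\xi_k\xi_{k+1}|>1$ at $p_0$ for all $k<J$.

At $p_0$ we have $u^2+X^2v^2-v=(Xv-u)^2$. So, by (11), for $v_J\ge\bar v$ the ratio $v_J/s$ is below a constant less than one and is also $O(1/v_J)$. Use the first bound for $v_J\le\sqrt{m_J}$ and the second beyond. It follows that $f_J$ has a positive lower bound on $[\bar v,\rho m_J]$, and $v_J$ rises instantly to $\rho m_J$.

Suppose $v_{k+1}\ge\rho m_{k+1}$ for some $k<J$. Then $s\ge L_{k+1}(\rho^2\xi_{k+1}^2+v_k^2\xi_k^2)-o(1)$, so

$$\frac{L_{k+1}v_k}s\le(1+o(1))\min\left\{\frac1{2\rho|\xi_k\xi_{k+1}|},\ \frac1{v_k\xi_k^2}\right\}.$$

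By the same argument $v_k$ rises instantly to $\rho m_k$. These estimates also prevent the gains already raised from falling back. At the end, $v_k\ge\rho m_k$ for all $k<j$, and $s\ge L_1/10$.

*Step 3 (the projections).* Consider the statement

$$(\mathrm I_k):\qquad x=p_{k-1}+o(1),\qquad U_k\le\tfrac34L_k,\qquad v_i\ge m_i/2\quad(k\le i\le J).$$

Step 2 ends with $(\mathrm I_1)$. We show that $(\mathrm I_k)$ is followed by $(\mathrm I_{k+1})$ for $1\le k\le J$.

Put $Y=m_k\xi_k^2$, which is initially large by (c). Let $\tau_2$ be the first time at which $v_k=m_k/4$ or $Y=1$. Until then, and while $x$ is near $[p_{k-1},p_k]$, two bounds persist.

- $U_k\le L_k$. At equality, (B) and (d) give $s\le(\xi_{k-1}^2+\xi_k^2+o(1))L_k<L_k$, so (A) applies.
- $v_i\ge m_i/2$ for $i>k$. Indeed $s\ge\lambda_k/16-o(1)>\lambda_{k+1}$, so (C) applies.

Thus $v_i\le1$ for $i<k$. The number $R$ and the gains $v_i$ with $i>k$ are at most $m_k^{1/3}$. Hence (10) becomes

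$$x'=-v_k\xi_k\nu_k+O(m_k^{1/3}),\qquad\text{with } v_k|\xi_k|\ge m_k^{1/2}/4 .$$

So $Y$ decreases exponentially at a rate of order $m_k$, and $\tau_2$ comes within time $O(m_k^{-1}\ln m_k)$. The displacement perpendicular to $\nu_k$ is $o(1)$. Therefore $x$ does stay within $o(1)$ of the segment, and $x(\tau_2)=p_k+o(1)$.

It remains to show that gain $k$ switches off. While $Y\ge4.5$, the inequality $v_k\ge m_k/2$ implies $s\ge\lambda_kY/4-o(1)>\lambda_k$, and so persists. Thus $Y$ passes from $5$ to $4.5$ before $\tau_2$, and this takes a time bounded below independently of $\varepsilon$. Once $Y\le5$, (B) and (d) give $s\le U_k/2+6\lambda_k$. By (A), $U_k\le13\lambda_k$ at time $\tau_2$ and for as long as $Y\le5$. Since $\lambda_k^2/L_k=L_{k+1}$, it follows that

$$s\le L_{k+1}(v_k^2\xi_k^2+C)$$

with $C$ independent of $R$ and $\varepsilon$.

The rest of this step is instantaneous. With $\hat v=v_k/m_k$ we have

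$$f_k\le1-\hat v-\frac1{\hat vY+C/v_k}.$$

For $\hat v\le\hat v(\tau_2)$, either $\hat v\le1/4$ and $Y\le5$, or $Y\le2$. In both cases $\hat v(1-\hat v)Y\le15/16$. So $f_k$ has a negative upper bound for $20C\le v_k\le v_k(\tau_2)$, and $v_k$ falls instantly to $20C$.

Now $s=O(L_{k+1})$, so $U_k$ falls instantly to $O(L_{k+1})$. The terms with $i\le k$ in (11) are then $o(L_{k+1})$, and

$$s\le(\xi_{k+1}^2+o(1))L_{k+1}<L_{k+1}/2 .$$

Here we use (d) if $k<J$, and (a) at the point $-p_J\in\mathcal B$ if $k=J$. By (A), $U_{k+1}\le\frac34L_{k+1}$ instantly.

During this fall, if $k<J$, the inequality $v_{k+1}\ge m_{k+1}/2$ and (c) give $s\ge L_{k+1}\xi_{k+1}^2/4-o(1)>\lambda_{k+1}$. So $v_i\ge m_i/2$ persists for all $i>k$. If $k=J$, then $s\ge u^2-o(1)$ is bounded below. This proves $(\mathrm I_{k+1})$.

Finally, $(\mathrm I_j)$ says that $-x=F(x(0))+o(1)\in\operatorname{int}\mathcal B$ and $U_j\le3/4$. Since all $|d_k|<\sqrt\varepsilon$, the state lies in the interior of $-\Omega$. □

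### 4.5. Proof of Theorem 2

First let $n=j+1$. By Lemma 3 and symmetry, a solution starting in $\Omega$ is bounded and visits $\Omega$ and $-\Omega$ alternately forever. These sets are disjoint and compact, and $s\ge s_0$. So the passages take original times $t$ that are bounded above and away from zero.

We have $\theta_j=R^{-1/2}u+O_R(\varepsilon)$. This is $O(R^{-1/2})$ throughout, and it has opposite signs on the two sets. In each passage, $s$ takes a value at most $1=\lambda_j/R$ and a value at least $L_1/10=m_1\lambda_1/10$. For large $R$ this gives (i) and (ii).

Fix such an $R$, reduce $\varepsilon_0$ so that $S_m\le I$, and take the pair with $\varepsilon=\varepsilon_0$. Scaling it by $\alpha$ replaces $\varepsilon_0$ by $\alpha\varepsilon_0$, so all $\alpha\in(0,1]$ are covered.

For $n\ge j+2$, append an identity block to $S_m$. Append to $S_b$ a diagonal block with distinct positive entries below $\lambda_{j+1}=R^{-2}$. The new modes obey $\dot\theta_k=\alpha(\lambda_k-s)\theta_k$ and shrink during a passage. By compactness and continuous dependence, $\Omega$ may be replaced by its product with a small closed ball.

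Multiplying $S_b$ alone by a constant rescales time and multiplies $s$ and all $\lambda_k$ by that constant. We can thus arrange $S_b<S_m$.

By compactness there is a uniform margin: within a bounded time, each solution from $\Omega$ reaches a point whose neighborhood of a fixed radius lies in $-\Omega$. The eigenvalues are simple, so $G$, with its signs fixed locally, depends continuously on the pair. By Gronwall's inequality, the passages and the inequalities in (i) and (ii) persist for nearby pairs. □

## 5. Application to online discriminant analysis

Every pair $0<S_b<S_m$ arises in LDA. Take $n+1$ equiprobable Gaussian classes whose means have covariance $S_b$ and whose common covariance is $S_m-S_b$. In online learning, (1) is replaced by Euler steps of sizes $\eta(l)$ that use running estimates $S_b(l)$, $S_m(l)$ and $G(l)$.

**Corollary.** *Fix one of the scaled pairs constructed for Theorem 2. There is $\eta_0>0$ with the following property. If $0<\eta(l)\le\eta_0$, $\sum_l\eta(l)=\infty$, and all three estimates stay within $\eta_0$ of their true values, then the iterates starting in $\Omega$ are bounded and satisfy (i) and (ii) of Theorem 2.*

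**Proof.** On a bounded time interval, the discrete Gronwall inequality keeps the iterates within a constant multiple of $\eta_0$ of the solution of (1), uniformly for starting points in $\pm\Omega$. Choose $\eta_0$ so that this error is below the margins of Section 4.5. The iterates then pass from $\Omega$ to $-\Omega$ and back, and the comparison restarts at each visit. □

In particular, take exact estimates and $\eta(l)=\eta_0/(l+1)$. All three assumptions of Theorem 1 of Demir and Ozmehmet (2005) then hold. So do the normalization of $S_m$ and the condition $\theta_j(0)\ne0$ used in its proof. Yet neither the weights nor the output power converge.

## 6. Conclusion

For the Hebbian lateral network with exact earlier neurons and $\|S_m\|\le1$, we have shown that (i) the desired state is always locally stable, (ii) almost every solution converges when the scatter matrices commute, and (iii) for $5\le j<n$ there are open sets of scatter matrices and initial weights with permanent oscillation. For the constructed pairs, no increase of the lateral learning rate removes the oscillation.

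The examples are very ill-conditioned, and we make no claim about how often the oscillation occurs on real data or from customary initializations. Whether it can occur for $j=2,3,4$, or for the last neuron $j=n$, remains open.
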